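\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hg}{\widehat{\bg}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
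\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{A Short Analysis of Byzantine-Resilient SGD\\ on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Data and Diggavi (2020) for distributed
stochastic gradient descent (SGD) with Byzantine workers and heterogeneous data.
Their algorithm aggregates gradients with the outlier filter of Steinhardt,
Charikar, and Valiant. We give a short, self-contained proof of the theorem for
the same algorithm and the same parameters, for both strongly-convex and
non-convex objectives.

The main observation is that the filter never discards any member of a large
cluster of small radius. Its error can then be read off from one scalar
inequality, and one application of Hoeffding's inequality supplies the cluster.
Matrix concentration, singular value truncation, and resilience are not needed.
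The proof also gives somewhat more than the original: the bounds hold along
every trajectory in a high-probability event, the dimension can be removed from
the error, and the adversary may pick the corrupt workers after seeing the
gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed SGD, a master minimizes the average of $R$ loss functions by
repeatedly collecting stochastic gradients from the $R$ workers that hold them.
If an $\eps$ fraction of the workers are Byzantine and may report anything, the
master needs a robust substitute for averaging. Heterogeneous data makes this
harder, because honest workers then disagree as well.

Data and Diggavi \cite{DD20} used the filter of \cite{SCV18} for this purpose.
Their main result \cite[Theorem~1]{DD20} says that the resulting algorithm
converges, up to an explicit error, at a geometric rate for strongly-convex
objectives and at rate $1/T$ for non-convex ones. Most of their proof is spent
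on the error of a single call to the filter. A matrix barrier argument first
produces a large set of honest gradients with bounded covariance. A spectral
analysis of the filter then shows that it approximates the mean of that set. In
this paper we replace both arguments by elementary ones.

\subsection{Our contributions}

We prove \cite[Theorem~1]{DD20} from three short lemmas.
\begin{itemize}
\item {\bf Most gradients form a cluster} (Lemma~\ref{lem:cluster}). The theorem
assumes a bound on the expected squared \emph{norm} of the gradient noise. So a
scalar concentration inequality puts most gradients in a small ball. This
implies the covariance bound of \cite[Theorem~3]{DD20} and replaces
\cite[Appendix~A]{DD20}.

\item {\bf The filter keeps the entire cluster} (Lemma~\ref{lem:filter}). Each
point of the cluster bears at most a $\frac1{4R}$ share of the weight that the
filter removes. The total weight is $R$, so none of these points is discarded.
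The stopping rule then bounds the total displacement of the other surviving
points by a small term plus half of itself. This is the main new step, and it
replaces \cite[Appendix~F]{DD20}.

\item {\bf The optimization is deterministic} (Lemma~\ref{lem:descent}). After a
union bound, the algorithm is gradient descent with uniformly bounded errors,
and a standard computation finishes the proof.
\end{itemize}
The same lemmas give the full-batch theorem and the gradient estimation theorem
\cite[Theorems~2 and~3]{DD20}. Beyond basic convexity, we use two outside facts:
Hoeffding's inequality, and the existence of the saddle point that appears in
the definition of the filter.

\subsection{Related work}

The filter and its analysis are due to \cite{SCV18}. It was applied to Byzantine
learning in \cite{SX19,YCRB19,DD20,DD21}, and all the analyses of it that we
know follow the original one. That analysis maintains three coupled invariants
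to limit the number of good points lost. It then truncates the singular values
of the final weight matrix to construct a rank-one approximation of the
surviving points. Finally, it proves that the good set and the surviving set are
both resilient, and compares their means through their intersection. We keep two
ideas from \cite{SCV18}: testing the optimal weights against the uniform weights
on the good set, and comparing the weight lost by good points with the total
weight lost. We make this comparison for each good point separately, which is
what lets us drop the rest. That bounded diameter makes robust mean estimation
easy for a suitably chosen procedure is already remarked in the introduction of
\cite{SCV18}.

The concentration argument in \cite{DD20} extends \cite[Proposition~B.1]{CSV17},
which rests on the barrier method of \cite{BSS12}. Our substitute is a variant
of the counting argument behind median-of-means estimators \cite{NY83,Min15},
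which was brought to Byzantine learning in \cite{CSX17}. The matrix tools of
\cite{CSV17,SCV18} and \cite[Lemma~1]{DD20} also apply when only the variance in
each direction is bounded. We do not reprove them in that generality, which the
convergence theorem does not require.

Later work has simplified the subject for \emph{other} aggregation rules. Short
analyses of filters based on the empirical covariance appear in
\cite{HLZ20,ZJS20}. General robustness criteria were introduced in
\cite{KHJ22,AFG23,AGG23}. Under the criterion of \cite{AFG23}, tight bounds for
SGD are given in \cite{RWL26}, and \cite{GDH26} reduces Byzantine optimization
to inexact gradient methods such as \cite{AS20}. Our last step follows the same
reduction, and we claim no novelty for it. The criterion of \cite{AFG23}
does not cover the algorithm of \cite{DD20}, however. It demands an exact answer
when all honest vectors coincide. If the corrupt vectors are shifted from this
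common value by a vector of length $\sigma_0>0$, the filter (with threshold
parameter $\sigma_0$) accepts all of them and returns a biased mean.

\subsection{Paper organization}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:results} the
convergence theorem. Section~\ref{sec:rge} contains the two lemmas on gradient
estimation, and Section~\ref{sec:future} lists open questions. The descent
computation is in Appendix~\ref{app:convergence}. Appendix~\ref{app:horizon},
which the proof does not use, explains a condition on $T$ in the constrained
non-convex case.

\subsection{Notation}

We write $[R]=\{1,\dots,R\}$, $\|\cdot\|$ for the Euclidean norm, and
$\Pi_{\cC}$ for the Euclidean projection onto $\cC$. For vectors $\bu_i$ and an
index set $\cS$, we put $\bu_{\cS}=\frac1{|\cS|}\sum_{i\in\cS}\bu_i$.

\section{Problem Setup}\label{sec:setup}

Worker $r\in[R]$ holds the loss $F_r=\frac1{n_r}\sum_{i=1}^{n_r}F_{r,i}$, and the
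objective is $F=\frac1R\sum_{r=1}^RF_r$. The parameter space $\cC$ is $\R^d$ or a
compact convex set, and it contains the starting point $\bx^0=\mathbf 0$. As in
\cite{DD20}, $F$ has a minimizer $\bx^*\in\cC$ with $\nabla F(\bx^*)=\mathbf 0$.
We put $D=\|\bx^0-\bx^*\|$. Throughout, $F$ is $L$-smooth, meaning that
$\nabla F$ is $L$-Lipschitz on $\cC$. We call $F$ $\mu$-strongly convex if
$F(\by)\ge F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac\mu2\|\by-\bx\|^2$
on $\cC$.

\begin{assumption}[Bounded local variances]\label{as:var}
For all $\bx\in\cC$ and $r\in[R]$,
$\frac1{n_r}\sum_{i=1}^{n_r}\|\nabla F_{r,i}(\bx)-\nabla F_r(\bx)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded gradient dissimilarity]\label{as:het}
For all $\bx\in\cC$ and $r\in[R]$, $\|\nabla F_r(\bx)-\nabla F(\bx)\|\le\kappa$.
\end{assumption}

Both assumptions are in force from now on. The mini-batch gradient $\bg_r(\bx)$
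is the average of $\nabla F_{r,i}(\bx)$ over a uniformly random $b$-element
subset of $[n_r]$, drawn independently for each worker and iteration. Apart from
independence, we use only the standard bound
\begin{equation}\label{eq:var}
\E\|\bg_r(\bx)-\nabla F_r(\bx)\|^2\le\sigma^2/b,
\end{equation}
which is also listed among the hypotheses of \cite[Theorem~1]{DD20}.

\subsection{Adversary model}

In each iteration, all $R$ mini-batch gradients are drawn. The adversary sees
them and the whole past, and replaces at most $\eps R$ of them by arbitrary
vectors. This includes the mobile adversary of \cite{DD20}, which must commit to
the corrupt set before it sees the current gradients.

\section{Our Results}\label{sec:results}

The algorithm of \cite{DD20} is the iteration
\begin{equation}\label{eq:sgd}
\bx^{t+1}=\Pi_{\cC}\big(\bx^t-\eta\,\hg^t\big),\qquad t=0,\dots,T-1,
\end{equation}
where $\hg^t$ is the output of Algorithm~\ref{alg:rge} on the $R$ vectors
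received at $\bx^t$. Algorithm~\ref{alg:rge} is \cite[Algorithm~3]{DD20}, with
the parameter $\alpha$ there written as $1-\delta$.

\begin{algorithm}[ht]
\caption{Robust Gradient Estimation (RGE) \cite{SCV18}}\label{alg:rge}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\bu_1,\dots,\bu_R\in\R^d$ and parameters $\delta,\sigma_0$.
\STATE Set $\cA:=[R]$, $c_i:=1$ for $i\in[R]$, and
$h:=\frac{3+\delta}{(1-\delta)(3-\delta)R}$.
\LOOP
\STATE Find a saddle point $(\bW^*,\bY^*)$ of
\[
\Phi(\bW,\bY)=\sum_{i\in\cA}c_i\,\be_i(\bW)^{\top}\bY\,\be_i(\bW),
\qquad \be_i(\bW)=\bu_i-\sum_{j\in\cA}W_{ji}\bu_j,
\]
minimizing over $\bW\in[0,h]^{\cA\times\cA}$ with all column sums equal to $1$,
and maximizing over $\bY\succeq\mathbf 0$ with $\operatorname{tr}\bY\le1$.
\STATE Set $\tau_i:=\be_i(\bW^*)^{\top}\bY^*\be_i(\bW^*)$ for $i\in\cA$, and
$\tau_{\max}:=\max_{i\in\cA}\tau_i$.
\STATE If $\sum_{i\in\cA}c_i\tau_i\le4R\sigma_0^2$, {\bf return} $\hg:=\bu_{\cA}$.
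\STATE Set $c_i\leftarrow(1-\tau_i/\tau_{\max})\,c_i$ for $i\in\cA$, and delete
from $\cA$ each $i$ with $c_i<\frac12$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A saddle point is a feasible pair such that
\begin{equation}\label{eq:saddle}
\Phi(\bW^*,\bY)\ \le\ \Phi(\bW^*,\bY^*)\ \le\ \Phi(\bW,\bY^*)
\qquad\text{for all feasible }\bW,\bY.
\end{equation}
A continuous convex--concave function on a product of nonempty compact convex
sets has a saddle point \cite{Sio58}, so line~4 is well defined whenever
$h|\cA|\ge1$. If this ever fails, we let the output be $\mathbf 0$. That case
will not arise on the event we consider.

\subsection{Convergence results}

\begin{theorem}[Strongly-convex and non-convex]\label{thm:main}
Let $\eps'>0$ and $\delta:=\eps+\eps'\le\frac14$. Take any $\sigma_0\ge0$ and
$\varUpsilon$ with
\begin{equation}\label{eq:params}
\sigma_0^2\ge\frac{16\sigma^2}{b\eps'}+8\kappa^2,\qquad
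\varUpsilon\ge10\,\sigma_0\sqrt\delta,
\end{equation}
and put $\varGamma=\frac{9\sigma^2}{(1-\delta)bR}+9\kappa^2+9\varUpsilon^2$.
There is an event $\cE$ of probability at least $1-T\exp(-\eps'^2R/2)$ on which
the iterates \eqref{eq:sgd} satisfy the following.
\begin{itemize}
\item {\bf Strongly-convex:} For $\mu$-strongly convex $F$ and $\eta=\mu/L^2$,
\begin{equation}\label{eq:sc}
\|\bx^T-\bx^*\|^2\le\Big(1-\frac{\mu^2}{2L^2}\Big)^TD^2+\frac{\varGamma}{\mu^2}.
\end{equation}
\item {\bf Non-convex:} For $\eta=\frac1{4L}$, and under
Assumption~\ref{as:size} if $\cC\ne\R^d$,
\begin{equation}\label{eq:nc}
\frac1T\sum_{t=0}^{T}\|\nabla F(\bx^t)\|^2\le\frac{8L^2D^2}{T}+\varGamma.
\end{equation}
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:convergence} from the
results of Section~\ref{sec:rge}.

\paragraph{Projection.}
In the constrained non-convex case we follow \cite{DD20} and assume that $\cC$ is
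too large for the iterates to leave it.

\begin{assumption}[Size of $\cC$]\label{as:size}
We have $\|\nabla F\|\le M$ on $\cC$, the set $\cC$ contains the ball of radius
$\frac{2L}{\varGamma}(M+\kappa+\varUpsilon)D^2$ around $\bx^0$, and
$T\le8L^2D^2/\varGamma$.
\end{assumption}

This ball is contained in the one required by \cite[Assumption~3]{DD20}. The
condition on $T$ is not displayed in that assumption, but the proof of
\cite[Lemma~4]{DD20} uses it. It cannot simply be omitted; see
Appendix~\ref{app:horizon}. In all other cases $T$ is arbitrary.

\subsection{Remarks about Theorem~\ref{thm:main}}

\paragraph{Recovering the original statement.}
The parameters of \cite[Theorem~1]{DD20} are
\[
\sigma_0^2=\frac{24\sigma^2}{b\eps'}\Big(1+\frac{d}{(1-\delta)R}\Big)+16\kappa^2
\qquad\text{and}\qquad \varUpsilon=\cO(\sigma_0\sqrt\delta),
\]
where the proof gives the constant $82\sqrt{5/3}$. They satisfy
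\eqref{eq:params}, and $\varGamma$ is defined there as it is here. The failure
probability there is $T\exp(-\eps'^2(1-\eps)R/16)$, which exceeds ours. The
strongly-convex error term there is $2L^2\varGamma/\mu^4$, which is at least ours
because $L\ge\mu$. The two stated consequences follow by substitution: the right
side of \eqref{eq:sc} is at most $3L^2\varGamma/\mu^4$ once
$(1-\frac{\mu^2}{2L^2})^TD^2\le L^2\varGamma/\mu^4$, and the right side of
\eqref{eq:nc} is $2\varGamma$ at $T=8L^2D^2/\varGamma$.

\paragraph{Expectations.}
The original theorem bounds expectations of the left sides of \eqref{eq:sc} and
\eqref{eq:nc}, subject to a high-probability success event. Our bounds hold for
every outcome in $\cE$. They therefore hold in expectation, whether one
conditions on $\cE$ or multiplies by its indicator.

\paragraph{Dependence on the dimension.}
With equality in \eqref{eq:params} we get
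$\varGamma=\cO\big(\kappa^2+\frac{\sigma^2}{b}(1+\frac{\eps}{\eps'})\big)$. So a
lower threshold in the filter removes the factor $1+\frac d{(1-\delta)R}$ from
the error.

\subsection{Convergence results for full-batch gradient descent}

With full-batch gradients and $\eps\le\frac14$, the filter is run with
$\delta=\eps$ and $\sigma_0=2\kappa$. The honest gradients and their mean are all
within $\kappa$ of $\nabla F(\bx)$, so Lemma~\ref{lem:filter} below applies to the
set of honest workers. Hence the gradient error is always at most
$\Delta=\kappa+18\kappa\sqrt\eps$. Put $\varUpsilon=26\kappa\sqrt\eps$ and
$\varGamma=6\kappa^2+6\varUpsilon^2$. Since $4(p+q)^2\le6p^2+12q^2$, we have
$4\Delta^2\le\varGamma$. The argument of Appendix~\ref{app:convergence} then gives
\eqref{eq:sc} and \eqref{eq:nc} with probability one, which is
\cite[Theorem~2]{DD20}.

\section{Robust Gradient Estimation (RGE)}\label{sec:rge}

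Fix $\bx\in\cC$ and write $\bg_r=\bg_r(\bx)$. The next theorem contains both
conclusions of \cite[Theorem~3]{DD20}, and adds a bound on the distance to the
true gradient.

\begin{theorem}[Robust gradient estimation]\label{thm:rge}
Let $\eps'>0$ and $\delta=\eps+\eps'<1$, and let $\sigma_0$ satisfy
\eqref{eq:params}. With probability at least $1-\exp(-\eps'^2R/2)$, there is a set
$\cS$ of $\lceil(1-\delta)R\rceil$ uncorrupted workers such that:
\begin{enumerate}
\item The matrix
$\frac1{|\cS|}\sum_{i\in\cS}(\bg_i-\bg_{\cS})(\bg_i-\bg_{\cS})^{\top}$ has
largest eigenvalue at most $\sigma_0^2$.
\item If $\delta\le\frac14$, Algorithm~\ref{alg:rge} stops within $\delta R+1$
rounds, and its output satisfies
\[
\|\hg-\bg_{\cS}\|\le9\sigma_0\sqrt\delta,\qquad
\|\hg-\nabla F(\bx)\|\le\kappa+10\sigma_0\sqrt\delta.
\]
\end{enumerate}
\end{theorem}

We find $\cS$ in Section~\ref{sec:cluster} and analyze the filter in
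Section~\ref{sec:filter}.

\subsection{Scalar concentration}\label{sec:cluster}

Hoeffding's inequality \cite{Hoe63} states that a sum of $R$ independent
$[0,1]$-valued random variables exceeds its mean by $\lambda R$ or more with
probability at most $\exp(-2\lambda^2R)$, for every $\lambda>0$.

\begin{lemma}\label{lem:cluster}
In the setting of Theorem~\ref{thm:rge}, with probability at least
$1-\exp(-\eps'^2R/2)$ there is a set $\cS$ of $\lceil(1-\delta)R\rceil$
uncorrupted workers with
\[
\max_{i\in\cS}\|\bg_i-\bg_{\cS}\|\le\sigma_0
\qquad\text{and}\qquad
\|\bg_{\cS}-\nabla F(\bx)\|\le\kappa+\sqrt{\frac{2\sigma^2}{(1-\delta)b}}.
\]
\end{lemma}

\begin{proof}
Let $\bxi_r=\bg_r-\nabla F_r(\bx)$, $\theta=\sqrt{2\sigma^2/(b\eps')}$, and
$X_r=\min\{1,\|\bxi_r\|^2/\theta^2\}$. (If $\sigma=0$, then $\bxi_r=\mathbf 0$
and we set $X_r=0$.) By \eqref{eq:var}, $\E X_r\le\eps'/2$. So, by Hoeffding's
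inequality, $\sum_{r=1}^RX_r\le\eps'R$ with the stated probability. Suppose this
holds.

At most $\eps'R$ workers have $X_r=1$, and at most $\eps R$ are corrupted. Let
$\cS$ consist of $\lceil(1-\delta)R\rceil$ of the others. The vectors $\bg_i$,
$i\in\cS$, and hence also their mean, lie within $\kappa+\theta$ of
$\nabla F(\bx)$. Therefore
$\|\bg_i-\bg_{\cS}\|^2\le8\kappa^2+8\theta^2\le\sigma_0^2$. Moreover,
$\|\bg_{\cS}-\nabla F(\bx)\|\le\kappa+\|\bxi_{\cS}\|$, and
\[
\|\bxi_{\cS}\|^2\le\frac1{|\cS|}\sum_{i\in\cS}\|\bxi_i\|^2
=\frac{\theta^2}{|\cS|}\sum_{i\in\cS}X_i
\le\frac{\theta^2\eps'}{1-\delta}=\frac{2\sigma^2}{(1-\delta)b}.\qedhere
\]
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:rge}}\label{sec:filter}

The next lemma is deterministic. All it uses about $h$ is that
$\frac1{(1-\delta)R}\le h\le\frac2R$ when $\delta\le\frac14$.

\begin{lemma}\label{lem:filter}
Let $\delta\le\frac14$. Suppose that $\cS\subseteq[R]$ has $|\cS|\ge(1-\delta)R$
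and that $\|\bu_i-\bu_{\cS}\|\le\sigma_0$ for all $i\in\cS$. Then
Algorithm~\ref{alg:rge} deletes no element of $\cS$, stops within $\delta R+1$
rounds, and returns $\hg$ with $\|\hg-\bu_{\cS}\|\le9\sigma_0\sqrt\delta$.
\end{lemma}

\begin{proof}
{\bf No element of $\cS$ is deleted.} The weights stay in $[0,1]$, and a deleted
index keeps its last weight. We show by induction on the rounds that
\begin{equation}\label{eq:invariant}
1-c_i\ \le\ \frac1{4R}\sum_{j=1}^R(1-c_j)\qquad\text{for every }i\in\cS.
\end{equation}
The right side is at most $\frac14$. So, as long as \eqref{eq:invariant} holds,
we have $\cS\subseteq\cA$ and $h|\cA|\ge h|\cS|\ge1$.

Initially both sides are zero. Consider a round that updates the weights, and
let $i\in\cS$. Replace column $i$ of $\bW^*$ by the uniform distribution on
$\cS$. This is feasible and changes only the $i$'th summand of $\Phi$. Since
$c_i>0$ and $\bY^*\preceq\mathbf I$, the right inequality in \eqref{eq:saddle}
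gives
\[
\tau_i\le(\bu_i-\bu_{\cS})^{\top}\bY^*(\bu_i-\bu_{\cS})\le\sigma_0^2.
\]
Thus the left side of \eqref{eq:invariant} grows by
$c_i\tau_i/\tau_{\max}\le\sigma_0^2/\tau_{\max}$. The right side grows by
$\sum_{j\in\cA}c_j\tau_j/(4R\tau_{\max})$, which exceeds $\sigma_0^2/\tau_{\max}$
because the test in line~6 failed. This proves \eqref{eq:invariant}. Each update
deletes an index attaining $\tau_{\max}$, necessarily outside $\cS$, so there are
at most $\delta R$ updates.

\smallskip\noindent
{\bf The other survivors barely move the mean.} Consider the last round, and let
$\cB=\cA\setminus\cS$, so that $|\cB|\le\delta R$. Fix a unit vector $\bv$, and put
\[
y_i=\langle\bv,\bu_i-\bu_{\cS}\rangle,\qquad
z_i=\langle\bv,\be_i(\bW^*)\rangle=y_i-\sum_{j\in\cA}W^*_{ji}\,y_j,\qquad
U=\sum_{i\in\cB}|y_i|.
\]
Since $c_i\ge\frac12$ on $\cA$, the left inequality in \eqref{eq:saddle} and the
test in line~6 give
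$\sum_{i\in\cA}z_i^2\le2\Phi(\bW^*,\bv\bv^{\top})\le8R\sigma_0^2$.
Using $|y_j|\le\sigma_0$ for $j\in\cS$ and $W^*_{ji}\le h$ for $j\in\cB$, we get
$|y_i|\le|z_i|+\sigma_0+hU$. Sum this over $i\in\cB$ and apply Cauchy--Schwarz to
the $|z_i|$:
\begin{equation}\label{eq:absorb}
U\ \le\ \big(\sqrt{8\delta}+\delta\big)R\sigma_0+\delta Rh\,U.
\end{equation}
Here $\delta Rh\le\frac12$, so $U\le2(\sqrt8+\frac12)R\sigma_0\sqrt\delta$.
Finally, $\sum_{i\in\cS}y_i=0$ and $|\cA|\ge\frac34R$, so
\[
\langle\bv,\hg-\bu_{\cS}\rangle=\frac1{|\cA|}\sum_{i\in\cB}y_i
\le\frac{4U}{3R}\le9\sigma_0\sqrt\delta.
\]
As $\bv$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rge}]
Take $\cS$ from Lemma~\ref{lem:cluster}. The matrix in part~1 is positive
semi-definite with trace at most $\sigma_0^2$. For part~2, apply
Lemma~\ref{lem:filter} to the received vectors, which equal $\bg_i$ for
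$i\in\cS$. The last bound follows from the triangle inequality and
$\frac{2\sigma^2}{(1-\delta)b}\le\frac{16\sigma^2}{b}\le\sigma_0^2\delta$.
\end{proof}

\begin{remark}[Corruption threshold]\label{rem:threshold}
Up to \eqref{eq:absorb}, the proof used only $h\ge\frac1{(1-\delta)R}$. Whenever
$\delta Rh<1$, it therefore gives
\[
\|\hg-\bu_{\cS}\|\le\frac{(\sqrt{8\delta}+\delta)\,\sigma_0}{(1-\delta)(1-\delta Rh)}.
\]
For the value of $h$ in Algorithm~\ref{alg:rge}, the denominator is
$\frac{3-7\delta}{3-\delta}$. For $h=\frac1{(1-\delta)R}$, it is $1-2\delta$. So
Theorem~\ref{thm:main} extends to $\delta<\frac37$ for the unchanged algorithm,
and to $\delta<\frac12$ for the smaller $h$, if $\varUpsilon$ is at least this
bound plus $\sigma_0\sqrt\delta$. Going beyond $\frac14$ was posed as a problem
in \cite{DD20}. The threshold $\frac12$ is already known for other aggregation
rules \cite{HLZ20,ZJS20,AFG23}.
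\end{remark}

\section{Future Work}\label{sec:future}

We do not know whether $\frac37$ is the true threshold of
Algorithm~\ref{alg:rge}. It would also be useful to have an equally short
analysis of this filter when the noise is bounded only in each direction. The
radius of the cluster may then grow like $\sqrt d$, and Lemma~\ref{lem:filter}
loses this factor.

\appendix

\section{Convergence Proof of Theorem~\ref{thm:main}}\label{app:convergence}

\begin{lemma}\label{lem:descent}
Suppose that $\|\hg^t-\nabla F(\bx^t)\|\le\Delta$ in \eqref{eq:sgd} for all
$t<T$, and that $4\Delta^2\le\varGamma$. If $F$ is $\mu$-strongly convex and
$\eta=\mu/L^2$, then \eqref{eq:sc} holds. If $\eta=\frac1{4L}$ and the projection
never moves a point, then \eqref{eq:nc} holds.
\end{lemma}

\begin{proof}
{\bf Strongly-convex.} Let $a=\frac{\mu^2}{2L^2}$ and $D_t=\|\bx^t-\bx^*\|$.
Strong convexity, smoothness, and $\nabla F(\bx^*)=\mathbf 0$ give
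\[
\|\bx^t-\bx^*-\eta\nabla F(\bx^t)\|^2\le(1-2\eta\mu+\eta^2L^2)D_t^2
=(1-2a)D_t^2\le(1-a)^2D_t^2.
\]
Projection does not increase the distance to $\bx^*$, and $\eta=2a/\mu$. Hence
$D_{t+1}\le(1-a)D_t+a\cdot\frac{2\Delta}{\mu}$. By convexity of the square,
$D_{t+1}^2\le(1-a)D_t^2+a\varGamma/\mu^2$, and \eqref{eq:sc} follows by induction.

\smallskip\noindent
{\bf Non-convex.} Let $p_t=\|\nabla F(\bx^t)\|$. By smoothness and $L\eta\le1$,
\[
F(\bx^{t+1})-F(\bx^t)\le-\eta\langle\nabla F(\bx^t),\hg^t\rangle
+\frac\eta2\|\hg^t\|^2
=\frac\eta2\Big(\|\hg^t-\nabla F(\bx^t)\|^2-p_t^2\Big).
\]
Summing, and using $F(\bx^0)-F(\bx^T)\le F(\bx^0)-F(\bx^*)\le\frac L2D^2$, we get
$\sum_{t<T}p_t^2\le4L^2D^2+T\Delta^2$. The sum in \eqref{eq:nc} also includes
$t=T$. Smoothness gives $p_0\le LD$ and $p_{t+1}\le\frac54p_t+\frac14\Delta$, so
$p_{t+1}^2\le\frac{13}8(p_t^2+\Delta^2)$ by Cauchy--Schwarz. Therefore
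\[
\sum_{t=0}^Tp_t^2\le L^2D^2+\frac{13}{8}\big(4L^2D^2+2T\Delta^2\big)
\le8L^2D^2+T\varGamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\kappa+\varUpsilon$, so that
$4\Delta^2\le8\kappa^2+8\varUpsilon^2\le\varGamma$. Let $\cE$ be the event that
$\|\hg^t-\nabla F(\bx^t)\|\le\Delta$ for all $t<T$. Conditionally on the past,
$\bx^t$ is a fixed point of $\cC$ and the mini-batches are fresh. So
Theorem~\ref{thm:rge} and a union bound give
$\Pr[\cE]\ge1-T\exp(-\eps'^2R/2)$.

On $\cE$ we apply Lemma~\ref{lem:descent}. It remains to check that the
projection is inactive under Assumption~\ref{as:size}. Each step has length at
most $\frac{M+\Delta}{4L}$, so the $T$ steps have total length at most
$\frac{2L}{\varGamma}(M+\Delta)D^2$. By induction, every point
$\bx^t-\eta\hg^t$ with $t<T$ lies in the ball of that assumption, and hence in
$\cC$.
\end{proof}

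\section{The Condition on $T$ in Assumption~\ref{as:size}}\label{app:horizon}

We show that \eqref{eq:nc} can fail on a bounded $\cC$ if $T$ is unrestricted.
Let $d=1$, $\sigma=0$, $\kappa>0$, $\eps=\eps'=\frac18$, and $\cC=[-N,N]$, and
let $R$ be a multiple of $8$. Define $F$ by $F(0)=0$ and a continuous, piecewise
linear derivative with slopes in $\{0,\pm L\}$, as follows. The derivative is
zero on $(-\infty,0]$, rises to $\kappa/14$ and stays there, falls to reach
$-2\sqrt\varGamma$ at $N$, and then returns to zero and stays there. For large
$N$ we have $F\ge0$. So we may take $x^*=x^0=0$, and the condition on the ball
holds trivially.

Give $R/8$ corrupt workers the loss $F(x)+\kappa x$, and give the others
$F(x)-\kappa x/7$. These losses average to $F$ and satisfy
Assumption~\ref{as:het}. Let the corrupt workers copy the honest message. All
inputs to the filter then agree, and it returns $F'(x)-\kappa/7\le-\kappa/14$.
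The iterates reach $N$ after finitely many steps and remain there. As
$T\to\infty$, the left side of \eqref{eq:nc} tends to $4\varGamma$, while the
right side equals $\varGamma$. The trajectory is deterministic and does not
depend on $R$, so for large $R$ the permitted failure probability does not
account for this violation.

\end{document}
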